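# Voting Systems of Prescribed and of Exponential $W$-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $W$-dimension, the $C$-dimension and the dimension of a voting system (a simple game) are the least numbers of weakly complete, complete and weighted games, respectively, whose intersection is the system. For the Legislative Council of Hong Kong, Cheung and Ng obtained the triples $(1,2,3)$ and $(2,3,3)$, depending on the number of seats. We ask which triples are possible and how large the first entry can be. We show that every triple of positive integers $w\le c\le d$ occurs, and that the largest $W$-dimension of a game with $n$ players is $2^{\Theta(n)}$. For systems in which a bill needs the approval of just one of several disjoint committees, we decide exactly when replicating the committees makes the $W$-dimension grow exponentially. The $W$-dimension is unbounded even with two types of players, but it is subexponential for any fixed number of types. Finally, every game with $n$ players is a subgame of a weakly complete game with $6n$ players.

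## 1. Introduction

In the Legislative Council of Hong Kong (Legco), as modelled by Cheung and Ng (2014), a government bill needs a majority of all members, while any other bill needs a majority in each of two groups of equal size. Cheung and Ng measured the complexity of this rule in three ways. The *dimension* counts the weighted games needed to express the rule as an intersection. The *$C$-dimension* allows complete games, in which the players can be ranked by how well they substitute for one another. The *$W$-dimension* allows weakly complete games, in which the players need only be ranked by how often they are crucial in coalitions of each size. These variants of dimension are discussed in Freixas and Marciniak (2009), and they satisfy

$$W\text{-dimension}\ \le\ C\text{-dimension}\ \le\ \text{dimension}.$$

When each group of Legco has more than four members, Cheung and Ng found the triple $(1,2,3)$ for groups of even size and $(2,3,3)$ for groups of odd size. So either inequality can be strict, and one extra seat in each group can change the $W$-dimension. The Council of the European Union is a complete game. Its triple is $(1,1,3)$ under the Nice rules (Freixas (2004)) and $(1,1,8)$ under the Lisbon rules with the 2014 populations (Ley and Merkert (2026)). It is natural to ask which triples can occur, and how large the $W$-dimension can be.

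Much is known about the last entry of the triple. The dimension of a game with $n$ players can be exponential in $n$ (Taylor and Zwicker (1999)), and even as large as $2^{n-o(n)}$ (Olsen et al. (2016)). Complete games can have any dimension (Freixas and Puente (2008)). Their dimension can be exponential (O'Dwyer and Slinko (2017)), even with two types of players (Kurz (2020)). None of these lower bounds applies to the $W$-dimension, and we know of no earlier game shown to have $W$-dimension greater than $2$.

The difficulty is that the usual lower bounds come from trades of players between two coalitions. Weak completeness depends on counts taken over all coalitions, so a defect in one part of a game can be compensated in another. We shall use counting arguments instead. If a weakly complete game accounts for many of the losing coalitions of a system, then its ranking of the players is constrained. We arrange for coalitions of different sizes to impose conflicting constraints.

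Section 2 contains the definitions. In section 3, we show that the two inequalities above are the only restrictions on the triple. In section 4, we construct systems of exponential $W$-dimension and study the effect of the number of types of players. In section 5, we show that any system becomes weakly complete after linearly many suitable members are added. Section 6 lists the questions that remain open.

## 2. Three dimensions of a simple game

**Definition 1.** A *simple game* on a set $N$ of $n$ players is a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ is *winning* if $v(S)=1$ and *losing* otherwise. It is *blocking* if $N\setminus S$ is losing. We write $L(v)$ for the family of losing coalitions. The game $v$ is the *intersection* of games $u_1,\dots,u_k$ on $N$ if $L(v)=L(u_1)\cup\dots\cup L(u_k)$.

A game is *weighted* if there are non-negative weights and a quota such that a coalition wins exactly when its total weight reaches the quota. We write $i\le_D j$ if $v(U\cup\{i\})\le v(U\cup\{j\})$ for all $U\subseteq N\setminus\{i,j\}$. The game is *complete* if $\le_D$ is total. Players $i$ and $j$ are of the same *type* if $i\le_D j$ and $j\le_D i$. Permuting the players of one type does not change the game.

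A player $i$ is *crucial* in a winning coalition $S$ if $S\setminus\{i\}$ is losing. Let $\kappa_i(k)$ be the number of winning coalitions of size $k$ in which $i$ is crucial, and put $K_i(x)=\sum_k\kappa_i(k)x^k$. We write $i\le_d j$ if $\kappa_i(k)\le\kappa_j(k)$ for all $k$. The game is *weakly complete* if $\le_d$ is total. Weighted games are complete, and complete games are weakly complete (Carreras and Freixas (2008)).

The numbers $\dim(v)$, $\dim_C(v)$ and $\dim_W(v)$ are the least $k$ such that $v$ is the intersection of $k$ weighted, complete and weakly complete games, respectively. The subsets of one losing coalition are the losing coalitions of a weighted game, so all three numbers are at most $2^n$.

A *veto player* is one who is blocking alone, and a *null player* is one who is never crucial. Adding a null player preserves weightedness and completeness. It also preserves weak completeness, since it multiplies each $K_i(x)$ by $1+x$.

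Let $\ell_i(k)$ and $b_i(k)$ be the numbers of losing and of blocking coalitions of size $k$ that contain $i$. Our lower bounds for $\dim_W$ rest on the following facts.

**Proposition 1.** *Suppose that $i\le_d j$. Then*

(a) *$b_i(k)+b_i(k-1)\le b_j(k)+b_j(k-1)$ for $1\le k\le n$;*

(b) *$\sum_k\ell_i(k)x^k\ge\sum_k\ell_j(k)x^k$ for all $x>0$;*

(c) *$\ell_i(k_0)\ge\ell_j(k_0)$, where $k_0$ is the largest size of a losing coalition.*

**Proof.** Let $\ell(k)$ and $b(k)$ count all losing and all blocking coalitions of size $k$.

Player $i\in S$ is crucial in $S$ exactly when $T=(N\setminus S)\cup\{i\}$ is blocking and $T\setminus\{i\}$ is not. Of the $b_i(k)$ blocking coalitions of size $k$ containing $i$, exactly $b(k-1)-b_i(k-1)$ remain blocking when $i$ leaves. Hence
$$\kappa_i(n+1-k)=b_i(k)+b_i(k-1)-b(k-1),$$
which gives (a).

There are $\ell(k-1)-\ell_i(k-1)$ losing coalitions of size $k-1$ without $i$, and exactly $\ell_i(k)$ of them remain losing when $i$ joins. Hence
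$$\kappa_i(k)=\ell(k-1)-\ell_i(k-1)-\ell_i(k).\tag{1}$$
So $\ell_i(k-1)+\ell_i(k)\ge\ell_j(k-1)+\ell_j(k)$ for $1\le k\le n$. Note that $\ell_i(0)=\ell_i(n)=0$, and likewise for $j$. Multiplying by $x^k$, summing and dividing by $1+x$ therefore gives (b). Taking $k=k_0+1$ gives (c). $\blacksquare$

## 3. Multicameral systems with prescribed dimensions

**Definition 2.** Let $v_1,\dots,v_g$ be games on disjoint sets $N_1,\dots,N_g$. Their *product* is the game on $N=N_1\cup\dots\cup N_g$ in which $S$ wins if and only if $S\cap N_j$ wins in $v_j$ for every $j$. For $2\le r\le p$, the *chamber* $\mathrm{Ch}(p,r)$ is the game with $p$ players whose blocking coalitions are those with at least $r$ members.

A chamber is weighted and has no veto player. A coalition is blocking in a product exactly when its part in some factor is blocking there.

We first show that two of the three dimensions are additive. For the dimension of a product of chambers, this is contained in Kurz and Samaniego (2025); see also Freixas and Puente (2001).

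**Proposition 2.** *If $v$ is the product of games $v_1,\dots,v_g$ without veto players, then $\dim(v)=\sum_j\dim(v_j)$ and $\dim_C(v)=\sum_j\dim_C(v_j)$.*

**Proof.** The upper bounds follow by adding null players to representations of the factors.

Now write $v$ as an intersection of complete games. Say that one of them, $u$, *serves* $j$ if $S\cup(N\setminus N_j)$ loses in $u$ for some maximal losing coalition $S$ of $v_j$.

Suppose that $u$ serves two indices $j\ne j'$, through $X=S\cup(N\setminus N_j)$ and $X'=S'\cup(N\setminus N_{j'})$. Choose $i\in N_j\setminus S$ and $i'\in N_{j'}\setminus S'$. Replacing $i'$ by $i$ in $X$ gives a winning coalition of $v$, because $S$ is maximal and $i'$ is not a veto player. This coalition also wins in $u$, so $i\not\le_D i'$ in $u$. By symmetry $i'\not\le_D i$, a contradiction. Thus each game serves at most one index.

If $u$ serves $j$, then $S\mapsto u(S\cup(N\setminus N_j))$ is a complete simple game on $N_j$, and it is weighted if $u$ is. The intersection of these games, over all $u$ serving $j$, is $v_j$. So at least $\dim_C(v_j)$ games serve $j$, and at least $\dim(v_j)$ do if all the games are weighted. $\blacksquare$

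Next we treat $W$-dimension $1$. The game $H$ below is a conjunctive hierarchical game, of the kind studied by Freixas and Puente (2008) and O'Dwyer and Slinko (2017). We find its dimension by the trading argument used in Kurz and Napel (2016) and O'Dwyer and Slinko (2017).

**Proposition 3.** *For all integers $a\ge0$ and $e\ge1$, there is a weakly complete game of $C$-dimension $a+1$ and dimension $a+e$ which has no veto player and has a blocking coalition of size $2$.*

**Proof.** Take disjoint sets $P_1,\dots,P_e$ of $2e$ players each, so that there are $h=2e^2$ players in all. Let $H$ be the game in which $T$ is blocking if and only if
$$|T\cap(P_1\cup\dots\cup P_j)|\ge 2j\quad\text{for some } j.$$
It has no veto player, and any two members of $P_1$ are blocking. It is complete, with the players of earlier sets at least as desirable as those of later sets. By its definition, it is an intersection of $e$ weighted games.

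Choose $T_j\subseteq P_j$ with $|T_j|=2j$. Each $T_j$ is blocking. For $i<j$, move one player from $T_i$ to $T_j$ and two players from $T_j$ to $T_i$. Neither of the new coalitions is blocking, and under any weights their total weight equals that of $T_i$ and $T_j$. So no weighted game in a representation of $H$ has both $T_i$ and $T_j$ blocking. Hence $\dim(H)=e$.

Let $p=2^h$, and let $G$ be the product of $H$ and $a$ copies of $\mathrm{Ch}(p,2)$. By Proposition 2, it only remains to show that $G$ is weakly complete.

In a product, $K_i(x)$ is the corresponding polynomial in the factor containing $i$, multiplied by the polynomials that count the winning coalitions of the other factors by size. So the players of $H$ remain comparable with one another, and all chamber members have the same polynomial.

In $\mathrm{Ch}(p,2)$, the winning coalitions are counted by $x^{p-1}(p+x)$, and those in which a given member is crucial by $(p-1)x^{p-1}$. Let $\omega_k$ be the number of winning coalitions of size $k$ in $H$. A player $i$ of $H$ is then $\le_d$ every chamber member provided that, with $\kappa_i$ computed in $H$,
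$$p\,\kappa_i(k)+\kappa_i(k-1)\le(p-1)\,\omega_k\quad\text{for all }k.\tag{2}$$

The winning coalitions of $H$ have at least $h-2e+1$ members, and $\kappa_i(h)=0$. So the left side of (2) vanishes unless $h-2e+1\le k\le h$. In this range we claim that $\kappa_i(k)\le\omega_k-1$. This is clear for $k=h$. For $k<h$, the player $i$ together with $h-k-1\le 2e-2$ other players from $P_e$ is not blocking, so some winning coalition of size $k$ omits $i$. This proves the claim. Since $\omega_k+\kappa_i(k-1)\le\omega_k+\omega_{k-1}\le p$, inequality (2) follows. $\blacksquare$

We can now determine all possible triples.

**Theorem 1.** *For any integers $1\le w\le c\le d$, there is a simple game of $W$-dimension $w$, $C$-dimension $c$ and dimension $d$.*

**Proof.** Let $v_1$ be the game of Proposition 3 with $a=c-w$ and $e=d-c+1$, on a set $N_1$ of $n_1$ players. If $w=1$, we are done, so let $w\ge2$.

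Define integers $\beta_1>\dots>\beta_w$ by $\beta_w=0$ and $\beta_{j-1}=j\beta_j+1$. For a large integer $R$, put $n_j=n_1R^{\beta_1-\beta_j}$ and $n=n_1+\dots+n_w$. For $2\le j\le w$ we then have
$$n_j^{\,j}=R\,n_{j-1}\,n_w^{\,j-1},\qquad n_1+\dots+n_{j-1}\le2n_{j-1},\qquad n\le 2n_w.\tag{3}$$
For these $j$, let $v_j=\mathrm{Ch}(n_j,j+1)$ on a set $N_j$, and let $v$ be the product of $v_1,\dots,v_w$. Proposition 2 gives $\dim_C(v)=c$ and $\dim(v)=d$. Each of the $w$ factors is weakly complete, so $\dim_W(v)\le w$.

Suppose that $v$ is an intersection of fewer than $w$ weakly complete games. In each of them, choose a player who is greatest for $\le_d$, and call this player its *leader*. We shall show that every $N_j$ contains a leader, which is a contradiction. Recall that a coalition is blocking in $v$ exactly when it is blocking in one of these games.

First let $j=1$. A blocking pair of $v_1$ is blocking in one of the games, say $u$. In $u$, the number $b_y(2)+b_y(1)$ is positive when $y$ belongs to this pair. It is zero for $y\notin N_1$, since every blocking coalition of $v$ with at most two members lies in $N_1$. By Proposition 1(a), the leader of $u$ is in $N_1$.

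Now let $j\ge2$. In one of the games, say $u$, at least a fraction $1/w$ of the $(j+1)$-subsets of $N_j$ are blocking. By averaging, some $z\in N_j$ satisfies, in $u$,
$$b_z(j+1)\ge\frac1w\binom{n_j-1}{j}.\tag{4}$$
Let $y\notin N_j$. A coalition of at most $j+1$ players that contains $y$ cannot block $v_j$ or any later factor. If it is blocking, it therefore contains two players of $N_1\cup\dots\cup N_{j-1}$, at least one of whom is not $y$. By (3),
$$b_y(j+1)+b_y(j)\le2n_{j-1}\left(\binom{n-2}{j-1}+\binom{n-2}{j-2}\right)\le 2n_{j-1}\,n^{j-1}\le\frac{2^jn_j^{\,j}}{R}.\tag{5}$$
As $R\to\infty$, the right side of (4) is asymptotic to $n_j^{\,j}/(w\,j!)$. So we may fix $R$, depending only on $w$ and $n_1$, so that it exceeds the right side of (5) for every $j$. By Proposition 1(a), the leader of $u$ is in $N_j$. $\blacksquare$

When $c=d$, the game $H$ is $\mathrm{Ch}(2,2)$. So every triple $(w,d,d)$ with $w\le d$ is realized by an ordinary legislature of $d$ chambers, in which each member has one vote and a bill must reach a quota in every chamber.

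## 4. Committee systems

The games of Theorem 1 have very many players. To obtain a $W$-dimension that is large compared with the number of players, we turn to systems in which the approval of one body is enough.

**Definition 3.** In a *committee system*, $N$ is partitioned into committees $A_1,\dots,A_g$. The committee $A_h$ has size $s_h$ and an integer *limit* $m_h$ with $0\le m_h<s_h$. A coalition $S$ wins if and only if $|S\cap A_h|>m_h$ for some $h$. Two committees *cross* if their sizes and limits can be labelled $(s,m)$ and $(s',m')$ so that
$$m<m'\qquad\text{and}\qquad \frac ms>\frac{m'}{s'}.$$

**Proposition 4.** *A committee system in which no two committees cross is weakly complete.*

**Proof.** Put $F_h(x)=\sum_{k\le m_h}\binom{s_h}{k}x^k$. For $i\in A_h$,
$$K_i(x)=\binom{s_h-1}{m_h}x^{m_h+1}\prod_{h'\ne h}F_{h'}(x).$$
Any two committees can be labelled $(s,m)$ and $(s',m')$ with $m\le m'$ and $m/s\le m'/s'$. We claim that the members of the second are $\le_d$ those of the first. Discard the factors $F_h$ of the other committees and compare the coefficients of $x^{m+m'+1-k}$. It suffices to show that
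$$\binom{s}{m-k}\Big/\binom{s-1}{m}\ \le\ \binom{s'}{m'-k}\Big/\binom{s'-1}{m'}\qquad(0\le k\le m).$$
The left side equals
$$\frac1{1-m/s}\prod_{l=0}^{k-1}\frac{\theta_l}{1-\theta_l},\qquad\text{where }\ \theta_l=\frac{m-l}{s+1}=\frac ms\cdot\frac{s}{s+1}-\frac{l}{s+1}.$$
The right side has the same form, with $\theta_l'=(m'-l)/(s'+1)$. Finally $\theta_l\le\theta_l'$, by the first expression for $\theta_l$ when $s'\le s$, and by the second when $s'>s$. $\blacksquare$

Let $v$ be a committee system. Call a coalition *full* if it has exactly $m_h$ members in each $A_h$. The full coalitions are the losing coalitions of largest size.

For a game $u$ with $L(u)\subseteq L(v)$, let $\delta(u)$ be the fraction of the full coalitions that lose in $u$. In a representation of $v$, every full coalition must lose in some game. Hence
$$\dim_W(v)\ \ge\ 1/\max\{\delta(u): u\text{ is weakly complete and }L(u)\subseteq L(v)\}.\tag{6}$$
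If $\delta(u)>0$, consider the full coalitions that lose in $u$, and let $\tau_i$ be the fraction of them that contain $i$. Then $\sum_{i\in A_h}\tau_i=m_h$. By Proposition 1(c),
$$i\le_d j\ \text{ in }u\quad\Longrightarrow\quad\tau_i\ge\tau_j.\tag{7}$$

For $x>0$, let $\mathbb P_x$ be the distribution on $L(v)$ in which $S$ has probability proportional to $x^{|S|}$, and let $\mathbb E_x$ be the expectation. Under $\mathbb P_x$, the sets $S\cap A_h$ are independent. This weighting is the one behind binomial semivalues (see Carreras and Freixas (2008) and Freixas (2010)). We combine it with Chernoff's exponential moment method.

**Proposition 5.** *Let $v$ be a committee system, and let $u$ be weakly complete with $L(u)\subseteq L(v)$ and $\delta(u)>0$. Let $I=\{i_1,\dots,i_r\}$ and $J=\{j_1,\dots,j_r\}$ be disjoint sets of $r$ players with $\tau_{i_k}>\tau_{j_k}$ for every $k$. Put $Z(S)=|S\cap I|-|S\cap J|$. Then*
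$$\delta(u)\le\mathbb E_x\big[z^{Z}\big]\qquad\text{for all } x>0 \text{ and } z\ge1.$$

**Proof.** Draw $S$ from $\mathbb P_x$, and enlarge each $S\cap A_h$ to size $m_h$ by adding uniformly random members of $A_h$. By symmetry, the result is a uniformly random full coalition. If it loses in $u$, so does $S$. Thus $\delta(u)\le\mathbb P_x(L(u))$.

By (7), $j_k\le_d i_k$ is impossible in $u$. As $u$ is weakly complete, $i_k\le_d j_k$ for every $k$. Proposition 1(b), applied to $u$, now gives $\mathbb E_x[Z\mid L(u)]\ge0$. By Jensen's inequality,
$$\mathbb E_x\big[z^Z\big]\ \ge\ \mathbb P_x(L(u))\;z^{\,\mathbb E_x[Z\mid L(u)]}\ \ge\ \delta(u).\qquad\blacksquare$$

### 4.1 Exponential growth

For a committee system $v$, let $v^{(r)}$ be the committee system with $r$ disjoint copies of each committee of $v$.

**Theorem 2.** *If no two committees of $v$ cross, then $\dim_W(v^{(r)})=1$ for all $r\ge1$. Otherwise, there is a constant $\gamma=\gamma(v)>1$ such that $\dim_W(v^{(r)})\ge\gamma^r$ for all $r\ge1$.*

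**Proof.** The first statement follows from Proposition 4.

Suppose that $(s,m)$ and $(s',m')$ cross, with $m<m'$. Let $u$ be weakly complete with $L(u)\subseteq L(v^{(r)})$ and $\delta(u)>0$. By averaging, the $k$-th copy of the first committee has a member $i_k$ with $\tau_{i_k}\ge m/s$, and the $k$-th copy of the second has a member $j_k$ with $\tau_{j_k}\le m'/s'$. Since $m/s>m'/s'$, Proposition 5 applies.

Let $F(x)=\sum_{k\le m}\binom sk x^k$ and $Q(x)=\sum_{k<m}\binom{s-1}{k}x^k$, so that $F=(1+x)Q+\binom{s-1}{m}x^m$. Under $\mathbb P_x$, the player $i_k$ belongs to $S$ with probability
$$\alpha=\frac{xQ(x)}{F(x)}=\frac{x}{1+x}\left(1-\binom{s-1}{m}\frac{x^m}{F(x)}\right).$$
The probability $\alpha'$ for $j_k$ is given by the same formula with $(s',m')$. Since $m<m'$, we can fix a small $x>0$ for which $\alpha<\alpha'$.

The $2r$ chosen players lie in different committees, so
$$\mathbb E_x\big[z^Z\big]=\varphi(z)^r,\qquad\text{where }\ \varphi(z)=(1-\alpha+\alpha z)\left(1-\alpha'+\frac{\alpha'}{z}\right).$$
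Here $\varphi(1)=1$, and the derivative of $\varphi$ at $1$ is $\alpha-\alpha'<0$. Fix $z>1$ with $\varphi(z)<1$. Neither $x$ nor $z$ depends on $u$ or $r$, so (6) gives the result with $\gamma=1/\varphi(z)$. $\blacksquare$

If every committee votes by simple majority, then $m_h=\lfloor s_h/2\rfloor$. Two committees then cross exactly when one has even size $s$ and the other has odd size $s'\ge s+3$. So $r$ committees of three members and $r$ committees of five give $W$-dimension $1$. If the committees of three are reduced to two members, the $W$-dimension becomes exponential in $r$. Parity changes the $W$-dimension of Legco by one, and here it changes it by an exponential amount.

One large committee gives a simple explicit bound.

**Theorem 3.** *For every $n\ge5$, there is a committee system with $n$ players whose $W$-dimension is at least*
$$\frac12\left(\frac{120}{119}\right)^{\lfloor n/5\rfloor}.$$
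*Consequently, the largest $W$-dimension of a simple game with $n$ players is $2^{\Theta(n)}$.*

**Proof.** Let $r=\lfloor n/5\rfloor$. Take $r$ committees of size $2$ and limit $1$, one committee $B$ of size $3r$ and limit $r$, and $n-5r$ committees of size $1$ and limit $0$. Let $u$ be as in Proposition 5.

The $k$-th committee of size $2$ has a member $i_k$ with $\tau_{i_k}\ge1/2$. The numbers $\tau_j$ for $j\in B$ sum to $r$, so at most $2r$ of them are at least $1/2$. Hence $B$ has distinct members $j_1,\dots,j_r$ with $\tau_{j_k}<1/2$.

Take $x=1/2$ and $z=5/4$. Each $i_k$ belongs to $S$ with probability $1/4$. The set $S\cap B$ is obtained by selecting each member of $B$ independently with probability $1/3$ and conditioning on at most $r$ being selected. This event has probability at least $1/2$, because the mean of a binomial distribution is a median whenever it is an integer (Kaas and Buhrman (1980)). So the conditioning at most doubles the expectation of a non-negative variable, and
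$$\delta(u)\le\mathbb E_x\big[z^Z\big]\le2\left(\frac34+\frac14\cdot\frac54\right)^r\left(\frac23+\frac13\cdot\frac45\right)^r=2\left(\frac{119}{120}\right)^r.$$
The lower bound follows from (6). The upper bound $2^n$ was noted in section 2. $\blacksquare$

### 4.2 Few types of players

Legco has only three types of players, while the systems above have linearly many. Two types already allow an exponential $C$-dimension. To see this, take two committees of size $2k$ and limit $k$, and match the $k$-subsets of one with those of the other. This gives $\binom{2k}{k}$ full coalitions, any two of which differ in both committees. A swap of two players turns any two of them into winning coalitions, so no complete game in a representation can have both losing. The $W$-dimension behaves differently.

**Theorem 4.**

(a) *A simple game with $n$ players of $t$ types has $W$-dimension at most $2^{\,2\sqrt{tn\log_2(n+1)}}$.*

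(b) *For infinitely many $n$, there is a committee system with $n$ players and only two committees whose $W$-dimension is at least $n^{1/5}$.*

**Proof.** (a) Let $v$ be the game. Put $\lambda=\log_2(n+1)$ and $s=\lceil\sqrt{n\lambda/t}\,\rceil$, so that $s\le n$. Divide the players of each type into blocks of size $s$ and at most $s-1$ further blocks of size $1$.

For $S\in L(v)$, let $u_S$ be the game in which $T$ loses if and only if $|T\cap P|\le|S\cap P|$ for every block $P$. Since the players of a block are interchangeable, $S\in L(u_S)\subseteq L(v)$. So $v$ is the intersection of the games $u_S$.

In $u_S$, the blocks contained in $S$ consist of null players. The other blocks form a committee system in which every committee with a positive limit has size $s$. No two such committees cross, so $u_S$ is weakly complete by Proposition 4. Finally, $u_S$ depends only on the numbers $|S\cap P|$. The number of distinct games is therefore at most
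$$2^{t(s-1)}(s+1)^{n/s}\le 2^{\sqrt{tn\lambda}}\cdot2^{\sqrt{tn\lambda}}.$$

(b) Let $s$ be a large integer and $M=7^s$. Let $v$ have a committee $A$ of size $4s$ and limit $3s$, and a committee $B$ of size $6M$ and limit $3M$. Then $n=4s+6M\le7M$. Let $u$ be weakly complete with $L(u)\subseteq L(v)$ and $\delta(u)>0$. All comparisons of players below are made in $u$.

List $B$ in non-increasing order for $\le_d$, and let $j$ be the $M$-th player. By (7), each of the $5M$ later players $y$ has $\tau_y\ge\tau_j$, so $\tau_j\le 3M/(5M)=3/5$. Put $A'=\{i\in A: i\le_d j\}$. Every $i\in A\setminus A'$ satisfies $j\le_d i$, and so $\tau_i\le3/5$. Therefore
$$3s=\sum_{i\in A}\tau_i\le|A'|+\tfrac35\,(4s-|A'|),$$
which gives $|A'|\ge3s/2$. So the fraction of all full coalitions that contain $A'$ is at most $(3/4)^{3s/2}$.

For $i\in A'$, let $\varepsilon_i$ be the fraction of all full coalitions that both lose in $u$ and omit $i$. Then
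$$\delta(u)\le(3/4)^{3s/2}+\sum_{i\in A'}\varepsilon_i.\tag{8}$$

We bound $\varepsilon_i$ through the Banzhaf count $\eta_i=K_i(1)$ in $u$. This is the number of winning coalitions with $i$ minus the number without $i$. By the Cauchy–Schwarz inequality, we have the standard estimate
$$\sum_{y\in N}\eta_y=\sum_{u(S)=1}(2|S|-n)\le\frac12\sum_{S\subseteq N}\big|2|S|-n\big|\le2^{n-1}\sqrt n .$$
Each of the first $M$ players of $B$ has a count of at least $\eta_j$. Hence $\eta_i\le\eta_j\le2^{n-1}\sqrt n/M$ for $i\in A'$.

Now consider the coalitions with exactly $3s$ members of $A$ and at most $3M$ members of $B$. There are at least $\binom{4s}{s}2^{6M-1}$ of them. Choose one uniformly and enlarge its part in $B$ at random to size $3M$. The result is a uniformly random full coalition. So at least a fraction $\varepsilon_i$ of these coalitions lose in $u$ and omit $i$. Each of those becomes winning when $i$ joins, because the limit of $A$ is exceeded. Thus $\eta_i\ge\varepsilon_i\binom{4s}{s}2^{6M-1}$.

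Combining the two bounds on $\eta_i$ with $\binom{4s}{s}\ge(256/27)^s/(4s+1)$, we obtain
$$\varepsilon_i\le\frac{2^{4s}\sqrt n}{M\binom{4s}{s}}\le\sqrt7\,(4s+1)\left(\frac{27}{16\sqrt7}\right)^s.$$
Both $(3/4)^{3/2}$ and $27/(16\sqrt7)$ are less than $0.65$. So (8) gives $\delta(u)\le(2/3)^s$ for all large $s$, and (6) gives $\dim_W(v)\ge(3/2)^s$. Since $n\le7^{s+1}$ and $(3/2)^5>7$, this is at least $n^{1/5}$ for all large $s$. $\blacksquare$

## 5. Adding new members

A simple game $v$ on $N$ is a *subgame* of a game $v'$ on a larger set if $v'(S)=v(S)$ for all $S\subseteq N$. Restricting a representation shows that passing to a subgame never increases the dimension or the $C$-dimension. Together with Theorem 3, the next result shows that it can increase the $W$-dimension from $1$ to an exponential value.

The result is an analogue of the fact that every graph is an induced subgraph of a regular graph (see Erdős and Kelly (1963)). The proof uses the colexicographic order familiar from the Kruskal–Katona theorem. In this order, $T$ precedes $T'$ if the largest element of their symmetric difference lies in $T'$.

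**Theorem 5.** *Every simple game with $n$ players is a subgame of a weakly complete game with $6n$ players.*

**Proof.** Let $v$ be a game on $N$, and let $Y$ be a set of new players numbered $1,\dots,5n$. Put $y_n=2n$ and
$$y_r=y_{r+1}+\left\lceil\frac{n}{r2^{r-1}}\right\rceil\qquad(1\le r<n).$$
Then $y_1\le 2n+(n-1)+2n=5n-1$. For $i\in N$ and $1\le r<n$,
$$\binom{y_r}{r}-\binom{y_{r+1}}{r}\ge\frac{n}{r2^{r-1}}\binom{2n}{r-1}\ge\frac nr\binom{n}{r-1}\ge\binom nr\ge\ell_i(r+1).\tag{9}$$

Let $N_0$ be the set of players of $N$ who do not win alone. For $i\in N_0$, let $\Lambda_i$ consist of $\emptyset$ and, for each $1\le r<n$, the first $\binom{y_r}{r}-\ell_i(r+1)$ of the $r$-subsets of $Y$ in colexicographic order. The $r$-sets in $\Lambda_i$ lie in $\{1,\dots,y_r\}$, and by (9) they include all $r$-subsets of $\{1,\dots,y_{r+1}\}$. So $\Lambda_i$ is closed under taking subsets.

Define $v'$ on $N\cup Y$ by
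$$L(v')=L(v)\ \cup\ 2^Y\ \cup\ \{\{i\}\cup T: i\in N_0,\ T\in\Lambda_i\}.$$
This is a simple game with subgame $v$. Its numbers $\ell_i'(k)$ are as follows.

1. For $i\in N\setminus N_0$, they are all zero.
2. For $i\in N_0$, we have $\ell_i'(1)=1$ and $\ell_i'(r+1)=\binom{y_r}{r}$ for $1\le r<n$, and the rest are zero. They do not depend on $i$.
3. For $y\in Y$, we have $\ell_y'(r+1)\ge\binom{5n-1}{r}$ for all $r\ge0$, which is at least the value in item 2. Moreover, $\ell'_y(k)\ge\ell'_{y'}(k)$ when $y<y'$, because replacing $y'$ by $y$ moves a set earlier in colexicographic order.

So the sequences $(\ell'_i(k))_k$ are totally ordered term by term. By (1), $v'$ is weakly complete. $\blacksquare$

In particular, no subgame can certify that a game fails to be weakly complete. This is why the lower bounds for $\dim_W$ in sections 3 and 4 count coalitions of the whole system.

## 6. Conclusion

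The three measures that Cheung and Ng (2014) applied to Legco are independent, apart from the two inequalities between them. Weakly complete games are flexible enough to contain every game as a subgame, and to give subexponential representations when the number of types is fixed. Even so, exponentially many of them are needed for a rule as simple as approval by one of many majority committees of two or five members.

Two quantitative questions remain open. First, Theorem 3 determines the logarithm of the largest $W$-dimension only up to a constant factor. We have not optimized that constant, and we do not know whether the $W$-dimension can reach $2^{n-o(n)}$, as the dimension does. Second, Theorem 4 leaves a gap for a fixed number of types, and we do not know whether the $W$-dimension is then bounded by a polynomial in $n$.

## References

Carreras, F., Freixas, J. (2008). On ordinal equivalence of power measures given by regular semivalues. *Mathematical Social Sciences* 55, 221–234.

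Cheung, W.-S., Ng, T.-W. (2014). A three-dimensional voting system in Hong Kong. *European Journal of Operational Research* 236, 292–297.

Erdős, P., Kelly, P. (1963). The minimal regular graph containing a given graph. *American Mathematical Monthly* 70, 1074–1075.

Freixas, J. (2004). The dimension for the European Union Council under the Nice rules. *European Journal of Operational Research* 156, 415–419.

Freixas, J. (2010). On ordinal equivalence of the Shapley and Banzhaf values for cooperative games. *International Journal of Game Theory* 39, 513–527.

Freixas, J., Marciniak, D. (2009). A minimum dimensional class of simple games. *TOP* 17, 407–414.

Freixas, J., Puente, M. A. (2001). A note about games-composition dimension. *Discrete Applied Mathematics* 113, 265–273.

Freixas, J., Puente, M. A. (2008). Dimension of complete simple games with minimum. *European Journal of Operational Research* 188, 555–568.

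Kaas, R., Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34, 13–18.

Kurz, S. (2020). A note on the growth of the dimension in complete simple games. arXiv:2006.05193.

Kurz, S., Napel, S. (2016). Dimension of the Lisbon voting rules in the EU Council: a challenge and new world record. *Optimization Letters* 10, 1245–1256.

Kurz, S., Samaniego, D. (2025). Simple games with minimum. arXiv:2501.18966.

Ley, E., Merkert, M. (2026). Determining the dimension of the EU Council voting rule. arXiv:2611.37353.

O'Dwyer, L., Slinko, A. (2017). Growth of dimension in complete simple games. *Mathematical Social Sciences* 90, 2–8.

Olsen, M., Kurz, S., Molinero, X. (2016). On the construction of high-dimensional simple games. *Proceedings of the 22nd European Conference on Artificial Intelligence*, 880–885.

Taylor, A. D., Zwicker, W. S. (1999). *Simple Games: Desirability Relations, Trading, Pseudoweightings*. Princeton University Press.
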